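# The Worst-Case Price of a Shared Space for Image & Text Retrieval with Graded Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional retrieval systems usually place images and captions in one space and use one similarity for both image search and image annotation. We compare this design with a separate embedding for each task, in the worst case, when both tasks come from one graded relevance matrix and the encoders are unrestricted. First, we give $4m$ images and $2m$ captions for which each task is ranked exactly by inner products in dimension three, while a shared inner product needs dimension $m$. Second, we find the number of grades at which such a gap begins. For exact ranking by inner products, sharing costs at most one dimension with three grades, and with four grades it can raise the dimension from twelve to a power of the collection size. Finally, with an unrestricted number of grades, the gap survives both errors and nonlinear similarities. For every fixed $\epsilon>0$ there are instances with at most $\Delta$ relevant items per query on which eight dimensions per task give perfect filtered recall, while the two recalls of a shared inner product sum to at most $1+\epsilon$ up to dimension $\Omega_\epsilon(\Delta)$. The constant $1$ and the order $\Delta$ are optimal. This bound extends to any given semialgebraic similarity, with the dimension divided by the logarithm of its complexity.

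## 1. Introduction: Multimodal Retrieval in a Shared Space

From canonical correlation analysis (CCA) [2] to contrastive pretraining [3], image and text retrieval has relied on a shared space. A single score is attached to each image and caption pair, and it is sorted along one axis for annotation and along the other for search. Mroueh, Marcheret and Goel [1] questioned this design. They obtained better recall from two task dependent weightings of CCA, and explained the gain by arguing that a shared embedding must compromise between the tasks.

We ask whether such a compromise is ever forced. It would be if the tasks contradicted each other, so we derive both from one relevance matrix. It could also be caused by weak encoders, so we let every item have an arbitrary vector. For binary labels, known results then show that a shared space costs at most one extra dimension [4]. For graded labels the answer is very different. Our contributions are the following.

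1) *A linear gap for complete rankings.* Each task can be exactly solvable by inner products in dimension at most three, while solving both requires half the dimension of a lookup table (Theorem 1).

2) *A threshold at four grades.* For exact ranking by inner products, three relevance grades allow a gap of at most one dimension. Four grades allow a gap from constant to polynomial (Theorem 2).

3) *An optimal bound on recall, for general similarities.* On suitable instances with many grades, a low dimensional shared space does essentially no better than serving one task and abandoning the other. This holds for filtered recall and for any given similarity of bounded algebraic complexity, including multi-vector scores and small neural heads (Theorem 3).

**Notation.** $\mathcal X$ and $\mathcal Y$ are finite sets of images and captions. Matrices have rows indexed by $\mathcal X$ and columns indexed by $\mathcal Y$. A *relevance matrix* $R$ has nonnegative entries, and its distinct values are its *grades*. The *relevant pairs* are $\mathcal E=\{(x,y):R(x,y)>0\}$. A *score* is any real matrix $S$ of the same size. We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

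## 2. Shared and Task Dependent Bidirectional Retrieval

**Bidirectional Retrieval.** A score $S$ *solves annotation* if
$$R(x,y)>R(x,y')\ \Longrightarrow\ S(x,y)>S(x,y'),$$
and it *solves search* if
$$R(x,y)>R(x',y)\ \Longrightarrow\ S(x,y)>S(x',y).$$
Ties in $R$ impose no constraint. The two tasks are always compatible, since $S=R$ solves both.

**Embedding Dimension.** The scores $\langle u_x,v_y\rangle$ with $u_x,v_y\in\mathbb R^D$ are exactly the matrices of rank at most $D$. Let $d_{\rm ann}(R)$ and $d_{\rm sea}(R)$ be the least ranks of scores solving annotation and search respectively. Let $d_{\rm sh}(R)$ be the least rank of one score solving both. Cosine scores in $\mathbb R^D$ have rank at most $D$, and negative squared distances have rank at most $D+2$, so lower bounds on $d_{\rm sh}$ apply to them too.

**Recall.** A relevant pair $(x,y)$ is an *annotation hit at $r$* if fewer than $r$ captions $y'$ satisfy
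$$R(x,y')<R(x,y)\quad\text{and}\quad S(x,y')\ge S(x,y).$$
Search hits are defined in the same way along columns. Let ${\rm rec}^{\rm ann}_r(S)$ and ${\rm rec}^{\rm sea}_r(S)$ be the fractions of $\mathcal E$ that are hits. This is the filtered protocol of [5] applied to graded labels: items at least as relevant as the target do not count against it. With one relevant item per query it is ordinary recall at $r$. A score solves a task exactly when its recall at $1$ equals $1$.

**Shared Space Versus Task Dependent Embeddings.** The question of [1] now takes the following form. *If each task can be solved in low dimension, how large must a shared space be, and what recall can a smaller one reach?* Two elementary constructions set the limits for any answer.

**Proposition 1** (Baselines).

1. *If every image has at most $\Delta$ relevant captions, then $d_{\rm sh}(R)\le 2\Delta+1$.*
2. *Let $\mathcal X_1\subseteq\mathcal X$ carry a fraction $p$ of the relevant pairs. Some score of rank at most $d_{\rm ann}(R)+d_{\rm sea}(R)+1$ has ${\rm rec}^{\rm ann}_1\ge p$ and ${\rm rec}^{\rm sea}_1\ge 1-p$.*

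(Proof in Appendix A.)

**Remark 1.** The asymmetric weighting of [1] does not itself exhibit a gap. Let $U,V$ be the canonical weights and $\Sigma$ the $k\times k$ matrix of canonical correlations, taken to be the same for both tasks. The search score of [1] is the cosine of $\Sigma U^\top x$ and $V^\top y$. Its annotation score is the cosine of $U^\top x$ and $\Sigma V^\top y$. When both are defined, each differs from
$$\frac{x^\top U\Sigma V^\top y}{\|\Sigma U^\top x\|\,\|\Sigma V^\top y\|}$$
by a positive factor that depends only on its query. This one score of rank at most $k$ therefore reproduces both rankings.

## 3. Exact Ranking and Relevance Grades

**Complete Rankings.** The bound $d_{\rm sh}(R)\le|\mathcal Y|$ is trivial. The next theorem, proved in Appendix B, shows that it can be tight within a factor of two even when both tasks are very easy.

**Theorem 1** (Linear gap). *For every $m\ge2$ there is an explicit relevance matrix $R$ with $4m$ images, $2m$ captions and distinct entries such that*
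$$d_{\rm ann}(R)\le2,\qquad d_{\rm sea}(R)\le3,\qquad d_{\rm sh}(R)\ge m .$$

The cause is transitivity. In a shared score, row comparisons and column comparisons can be chained. The chains force a difference of two rows to have one increment that exceeds the sum of all its other increments, and this produces a diagonally dominant matrix.

**Few Grades.** Relevance judgments usually take only a few values. The next theorem, proved in Appendix C, says how many are needed for a gap.

**Theorem 2** (Threshold at four grades).

1. *If $R$ has at most three grades, then $d_{\rm sh}(R)\le\min\{d_{\rm ann}(R),d_{\rm sea}(R)\}+1$.*
2. *There is an absolute constant $c>0$ such that, for infinitely many $N$, some $R$ with four grades, at most $N$ images and at most $N$ captions has*
$$d_{\rm ann}(R)\le12,\qquad d_{\rm sea}(R)\le12,\qquad d_{\rm sh}(R)\ge N^{c}.$$

Three grades give each query two thresholds, which an affine rescaling aligns across all queries. Four grades give three thresholds, and the ratio of the two gaps between them cannot be changed in this way. Our instance has one family of images for which low rank forces this ratio to be very small, and another for which it forces the ratio to be very large. The search task then forces the two ratios to agree.

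## 4. Recall under General Similarities

Theorems 1 and 2 demand exact rankings and concern inner products. We now remove both restrictions.

**Similarities.** A *similarity in dimension $D$* is a real function $\sigma_\omega(u,v)$ of $u,v\in\mathbb R^D$ and of a vector $\omega$ of at most $D^2$ trainable parameters. It has *complexity $h\ge2$* if the truth of $\sigma_\omega(u,v)>\sigma_\omega(u',v')$ is determined by the signs of at most $h$ polynomials of degree at most $h$ in $(\omega,u,v,u',v')$. A *shared $\sigma$-score* is a matrix $S(x,y)=\sigma_\omega(u_x,v_y)$, with arbitrary $\omega$, $u_x$ and $v_y$.

Inner products and Euclidean distance have $h=2$, and cosine scores are special inner product scores. Enumerating the polynomial pieces gives $\log h=O(D)$ for order embeddings [7] and $\log h=O(t\log t)$ for late interaction with $t\ge2$ vectors per item [8]. It gives $\log h=O(\ell)$ for a ReLU head with $\ell$ units and at most $D^2$ trainable weights.

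**Theorem 3** (Recall of a shared space). *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $\sigma$ be a similarity in dimension $D\ge1$ of complexity $h$, and let $r,\Delta$ be positive integers with*
$$r\,D\log h\le c_\epsilon\,\Delta .$$
*Then there is a relevance matrix $R$, with no restriction on its number of grades, such that:*

1. *there are at most $\Delta^2$ images and at most $\Delta^2$ captions, and every query has at most $\Delta$ relevant items;*
2. *$d_{\rm ann}(R)\le8$ and $d_{\rm sea}(R)\le8$;*
3. *for every shared $\sigma$-score $S$, at most a fraction $\epsilon$ of the relevant pairs are hits at $r$ in both directions. In particular,*
$${\rm rec}^{\rm ann}_r(S)+{\rm rec}^{\rm sea}_r(S)\le1+\epsilon .$$

(Proof in Appendix D.)

For inner products and $r=1$, Proposition 1 shows that the theorem is sharp in two ways. A recall sum of $1$ is reached in dimension $17$ by dividing the images between the tasks. A recall sum of $2$ is reached in dimension $2\Delta+1$.

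In the construction, captions come in several types that are interleaved in the ranking of each image. Correct annotation confines the score of a caption to an interval fixed by captions of another type. Correct search then requires these intervals to appear in a prescribed random order. Each caption can store its own order in a few coordinates. A caption of another type meets about $\Delta$ independent orders, and low dimensional vectors cannot accommodate them all.

**Remark 2.** All three theorems concern the worst case, and the constants $c$ and $c_\epsilon$ are not optimized. In Theorem 3 the items that overtake a target may be only slightly less relevant than it. The theorem therefore does not assert a constant loss in a smooth measure such as nDCG.

## 5. Relation to Previous Work

The closest result is due to Weller et al. [4, Appendix D]. For binary relevance, they show that the ranks needed for row-wise ordering and for a global threshold are both within one of the sign-rank. Theorem 2(1) is a small extension of their normalization, and Theorem 2(2) shows that it extends no further.

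For matrices without ties, our one-task dimensions are known as monotone ranks. Lienkaemper [9, Example 7.1] showed that monotone rank can be smaller than the underlying rank, which preserves the order of all entries and so is at least $d_{\rm sh}$. Theorem 1 gives a linear gap with both monotone ranks bounded.

Dimension lower bounds for rankings and triplets appear in [10, 11, 12]. In particular, Arvanitakis, Chatziafratis and Luo [11] prove that triplet accuracy can fall to chance below a constant fraction of the true dimension. These works do not compare the two directions of one relevance matrix. In our instances the complete rankings of either direction have constant dimension, and the whole difficulty comes from sharing. Multi-vector similarities overcome some limits of single vectors [13, 14], but Theorem 3 applies to them as well.

In knowledge base completion, Lacroix et al. [15] observed gains from scoring the two directions separately in tensor models with many relations. Our bounds need only one relation and do not rest on a tensor parametrization. Bun and Juvekar [16] recently proved that sign-rank can grow exponentially under intersection, which is a different way of combining two low dimensional structures. We do not use their result.

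The proofs borrow three tools: the matrices of sign-rank three and small discrepancy of Hatami, Hosseini and Lovett [6], maximum volume bases (barycentric spanners [17]), and the counting of sign patterns, which was introduced for sign-rank by Alon, Frankl and Rödl [18]. The interpolation in Proposition 1 is standard in the same literature.

## 6. Conclusion

The compromise suspected in [1] can be forced, even with consistent labels and unrestricted encoders. For exact ranking by inner products it begins at four grades, and with many grades it can cost a dimension linear in the collection. With many grades it can also cost nearly half of the average filtered recall, for any given similarity of bounded complexity. We leave open whether a constant loss of recall can be forced with four grades, and whether it can persist up to a dimension linear in the collection size.

---

# Supplementary Material

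## A. Appendix: Proof of Proposition 1

1) Give the captions distinct real labels $t_y$. Let $Y_x$ be the set of captions relevant to $x$. Let $p_x$ be a polynomial of degree at most $\Delta$ with $p_x(t_y)=R(x,y)$ on $Y_x$, and put
$$S(x,y)=p_x(t_y)-M\prod_{y'\in Y_x}(t_y-t_{y'})^2 .$$
Every row is a polynomial of degree at most $2\Delta$ in $t_y$, so the rank is at most $2\Delta+1$. The score equals $R$ on $\mathcal E$, and for large $M$ it is negative elsewhere. It therefore solves both tasks.

2) Let $A$ and $B$ be scores of least rank solving annotation and search. Use the rows of $A-M$ on $\mathcal X_1$ and the rows of $B$ elsewhere, where the constant $M$ puts every entry of $A-M$ below every entry of $B$. Relevant pairs with image in $\mathcal X_1$ are annotation hits at $1$. All other relevant pairs are search hits at $1$. ∎

## B. Appendix: Proof of Theorem 1

**Construction.** The captions are the real numbers $k$ and $k+0.1$ for $k\in[m]$. For $i\in[m]$ put
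$$y_i=i+0.1,\qquad \delta_i(y)=\frac{|y-i-0.2|}{m}\in(0,1).$$
The pair $\{k,k+0.1\}$ lies at distances $j-0.2$ and $j-0.1$ from $i+0.2$ when $k=i+j$ with $j\ge1$. It lies at distances $j+0.2$ and $j+0.1$ when $k=i-j$ with $j\ge0$. So in increasing order of $\delta_i$, the caption $y_i$ comes first, the caption $i$ comes second, and the two members of each pair are consecutive. Let $z_i$ be the last caption in this order.

For each $i$ there are four images $a_i,p_i,q_i,b_i$. Their relevance to $y$ is $7i$ plus the following value.

| Image | $y\ne y_i$ | $y=y_i$ |
|---|---|---|
| $a_i$ | $1+\delta_i(y)$ | $1+\delta_i(y)$ |
| $p_i$ | $3-\delta_i(y)$ | $6$ |
| $q_i$ | $3+\delta_i(y)$ | $0$ |
| $b_i$ | $5-\delta_i(y)$ | $5-\delta_i(y)$ |

**Annotation.** Rows $p_i,b_i$ are strictly decreasing in $\delta_i$, and rows $a_i,q_i$ are strictly increasing in $\delta_i$. The scores $\pm\big(2(i+0.2)y-y^2\big)$, with the sign $+$ for $p_i$ and $b_i$, solve annotation and have rank at most $2$.

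**Search.** Column $y$ orders the images first by $i$. Within group $i$ the order is
$$a_i<p_i<q_i<b_i\ \text{ if }y\ne y_i,\qquad q_i<a_i<b_i<p_i\ \text{ if }y=y_i .$$
Let $E=100(y-y_i)^2$, which is $0$ at $y_i$ and at least $1$ at every other caption. Give $(a_i,p_i,q_i,b_i)$ the scores $Mi+(1,\ 3+E,\ 5E,\ 2+6E)$. For large $M$ they solve search. Every row lies in the span of $1,y,y^2$, so the rank is at most $3$.

**Shared score.** Let $S$ solve both tasks, and use the name of an image for its row of $S$. A column, a row and a column comparison give each of the chains
$$p_i(y_i)>b_i(y_i)>b_i(z_i)>q_i(z_i),\qquad p_i(z_i)>a_i(z_i)>a_i(y_i)>q_i(y_i).$$
Put $f_i=p_i-q_i$. Adding the two outer inequalities gives $f_i(y_i)>-f_i(z_i)$. Column $i$ gives $f_i(i)<0$. The row comparisons make $f_i$ decreasing in $\delta_i$. Hence
$$f_i(i+0.1)-f_i(i)\;>\;f_i(i)-f_i(z_i)\;\ge\;\sum_{k\ne i}\big|f_i(k+0.1)-f_i(k)\big| .$$
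The last step holds because the summands are distinct consecutive drops of $f_i$ between the second caption and the last.

Thus the $m\times m$ matrix $G_{ik}=f_i(k+0.1)-f_i(k)$ is strictly diagonally dominant, and so it is invertible. It arises from $S$ by taking differences of rows and of columns. Therefore ${\rm rank}\,S\ge m$. ∎

## C. Appendix: Proof of Theorem 2

### C.1 Three grades

Label the grades by elements of $\{1,2,3\}$, and let $A$ solve annotation. For each image choose $t_1(x)<t_2(x)$ such that $A(x,y)>t_k(x)$ when the grade exceeds $k$, and $A(x,y)<t_k(x)$ otherwise. This is possible even if a grade is missing from the row. The score
$$S(x,y)=\frac{A(x,y)-t_1(x)}{t_2(x)-t_1(x)}$$
has rank at most ${\rm rank}\,A+1$. It sends the three grades into $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, so it solves both tasks. The same argument applies to a score solving search.

### C.2 Four grades

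We use the main theorem of [6]. There is $c_0>0$ such that, for infinitely many $n$, there are an $n\times n$ matrix $F$ of rank at most $3$ with no zero entry and a probability distribution $\mu$ on $[n]^2$ satisfying
$$\big|\mathbb E_\mu[\,{\rm sign}F(x,y)\,\mathbf 1_U(x)\mathbf 1_V(y)]\big|\le n^{-c_0}\quad\text{for all }U,V\subseteq[n].$$
A bilinear form on a product of cubes is extremal at vertices, and a sign vector is a difference of two indicators. Hence
$$\big|\mathbb E_\mu[\,{\rm sign}F(x,y)f(x)g(y)]\big|\le\delta:=4n^{-c_0}\quad\text{for all }f,g:[n]\to[-1,1].\tag{1}$$

**Construction.** The images are $(\kappa,a,x)\in\{1,2\}\times[n]^2$. The captions are $(k,s,b,y)\in\{1,2,3\}\times\{\pm1\}\times[n]^2$, so we take $N=6n^2$. Fix $M>\max|F|$ and let $E$ be a positive multiple of
$$(-1)^\kappa s\,F(x,y)+M(a-b)^2,$$
scaled so that $\eta\le|E|\le1$ for some $\eta>0$. Call an entry *marked* if $E<0$. Marked entries have $a=b$.

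The table gives the grade of each entry and a score for each task.

| $\kappa$ | $k$ | Grade if unmarked | Grade if marked | Annotation score | Search score |
|---|---|---|---|---|---|
| 1 | 1 | 2 | 1 | $E-2$ | $\eta E/2$ |
| 1 | 2 | 2 | 3 | $-\eta E/3$ | $-E$ |
| 1 | 3 | 2 | 4 | $-E$ | $-E$ |
| 2 | 1 | 3 | 1 | $E$ | $E$ |
| 2 | 2 | 2 | 3 | $-\eta E/3$ | $-E$ |
| 2 | 3 | 3 | 4 | $2-E$ | $-\eta E/2$ |

**Each task is easy.** The annotation score separates the four grades at the thresholds $(-2,0,\eta/2)$ when $\kappa=1$, and at $(-\eta/2,0,2)$ when $\kappa=2$. The search score separates the grades occurring in a column at $(0,3\eta/4)$ when $k=1$, at $0$ when $k=2$, and at $(-3\eta/4,0)$ when $k=3$.

For fixed $\kappa$, every column of either score lies in the span of $1,a,a^2$ and three functions of $x$ spanning the columns of $F$. Both ranks are therefore at most $12$.

**A bounded factorization.** Let $S(u,v)=\langle\phi(u),\psi(v)\rangle$ solve both tasks in dimension $D$, where $u$ ranges over images and $v$ over captions. Suppose $D+1<n$. For each image choose thresholds $t_1(u)<t_2(u)<t_3(u)$ that strictly separate its grades, as in C.1.

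Among the vectors $(\psi(v),1)$, choose a basis of their span of maximum volume. Let it be indexed by $v_1,\dots,v_e$, where $e\le D+1$. By Cramer's rule, every $(\psi(v),1)$ has coefficients $c_i(v)\in[-1,1]$ in this basis. The last coordinate shows that these coefficients sum to $1$. So for every real $t$,
$$S(u,v)-t=\sum_{i=1}^e c_i(v)\big(S(u,v_i)-t\big).\tag{2}$$

Fix $a\in[n]$ different from the $b$-coordinate of every $v_i$, and write $u_\kappa(x)=(\kappa,a,x)$. Let $w(x)>0$ be the diameter of the set of six thresholds of $u_1(x)$ and $u_2(x)$. The entries $(u_\kappa(x),v_i)$ are unmarked, so they have grade $2$ or $3$. Therefore
$$\big|S(u_\kappa(x),v_i)-t_l(u_\kappa(x))\big|\le w(x)\quad\text{for all }\kappa,i,l.\tag{3}$$

**Entries close to thresholds.** Consider the eight triples $(\kappa,k,l)$ consisting of the six with $l=k$, together with $(1,3,2)$ and $(2,1,2)$. For each of them, the threshold $t_l$ lies between the marked and unmarked grades in line $(\kappa,k)$ of the table. For each triple and each $s=\pm1$ define
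$$Z(x,y)=\frac{S\big(u_\kappa(x),(k,s,a,y)\big)-t_l(u_\kappa(x))}{w(x)} .$$
The sign of $Z$ is either ${\rm sign}F$ everywhere or $-{\rm sign}F$ everywhere. By (2) and (3), $Z$ is a sum of at most $D+1$ products $f(x)g(y)$ with $|f|,|g|\le1$. So (1) gives $\mathbb E_\mu|Z|\le(D+1)\delta$. Consequently there is one point $(x,y)$ at which all sixteen functions satisfy
$$|Z(x,y)|\le\zeta:=16(D+1)\delta .$$

**The six thresholds are close.** Fix this point and abbreviate $u_1,u_2,w$. In the column $(k,s,a,y)$ exactly one of $u_1,u_2$ is marked, and changing $s$ changes which one. By the table, $u_1$ has the strictly higher grade for one value of $s$ and the strictly lower grade for the other. Since $S$ solves search, their scores are ordered in the same way. These scores are within $\zeta w$ of $t_k(u_1)$ and $t_k(u_2)$ respectively, so
$$|t_k(u_1)-t_k(u_2)|\le2\zeta w\qquad(k=1,2,3).$$

The triples $(1,3,2)$ and $(1,3,3)$ put one score within $\zeta w$ of both $t_2(u_1)$ and $t_3(u_1)$. The triples $(2,1,1)$ and $(2,1,2)$ do the same for $t_1(u_2)$ and $t_2(u_2)$. Hence consecutive terms of
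$$t_1(u_1),\ t_1(u_2),\ t_2(u_2),\ t_2(u_1),\ t_3(u_1),\ t_3(u_2)$$
differ by at most $2\zeta w$. Their diameter is $w$, so $10\zeta\ge1$.

In all cases, then, $D+1\ge\min\{n,\ n^{c_0}/640\}$. This gives $D\ge N^c$ for a suitable $c>0$ and all large $n$ in the family. ∎

## D. Appendix: Proof of Theorem 3

We first treat $r=1$ with a size parameter $W$. A *double hit* is a relevant pair that is a hit in both directions. Set
$$T=\lceil10/\epsilon\rceil,\qquad m=T^2,\qquad s=m^3,\qquad k=s^2,\qquad L=mk^2,\qquad K=k^{T+1}L^2 .$$
The constants $C,C_1,C_2,c_1$ below depend only on $T$.

### D.1 A family of conflicting orders

Let $\Lambda=\{0,\dots,k-1\}$. Write $a\in\Lambda$ as $a=sa'+a''$ with $0\le a',a''<s$. For $\theta\in[m]$ put $\pi_\theta(a)=a''+\theta a'$.

**Lemma 1.** *Let $\succ$ be a total order on a subset of $\Lambda$. For each $\theta\in[m]$, let $G_\theta$ be a part of this subset on which $\pi_\theta(a)>\pi_\theta(b)$ implies $a\succ b$. Then $\sum_\theta|G_\theta|\le2k$.*

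*Proof.* Let $\theta\ne\theta'$, and list $G_\theta\cap G_{\theta'}$ in increasing order for $\succ$. Both $\pi_\theta$ and $\pi_{\theta'}$ are nondecreasing along the list. Together they determine the element, so their sum increases strictly. This sum is an integer in $[0,2(m+1)(s-1)]$, so the list has length at most $2(m+1)s$. By inclusion–exclusion,
$$\sum_\theta|G_\theta|\le k+\binom m2\,2(m+1)s\le k+m^3s=2k.\qquad∎$$

### D.2 The instance

For $w\in[W]^2$ and $\ell\in[T]$ let $\lambda_\ell(w)=w_2-\ell w_1$. Each $\lambda_\ell$ takes at most $2TW$ values, and takes each value at no more than $W$ points. Any two of these functions together determine $w$.

The images are $x=(w,z)\in[W]^2\times\Lambda^T$. The captions are $y=(j,\ell,\lambda,\bar z,\alpha,\beta)$, where

- $j\in[W]$, and $\ell\in[T]$ is the *type*;
- $\lambda$ is a value of $\lambda_\ell$, and $\bar z\in\Lambda^{[T]\setminus\{\ell\}}$;
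- $\alpha\in[kL]$ and $\beta\in[L]$.

The pair $(x,y)$ is relevant when $\lambda_\ell(w)=\lambda$ and $z_i=\bar z_i$ for all $i\ne\ell$. Its type is then $\ell$, and its *position* is
$$q=\alpha+\beta z_\ell\in[2kL].$$
Each side has at most $CW^2$ items, and each query has at most $CW$ relevant items.

Draw independent uniform variables $\theta(j,\ell,\lambda)\in[m]$. Give the relevant pairs positive grades that follow the lexicographic order of the keys
$$\Big(j,\ \ w_1,\ \ \sum_{i=1}^T\pi_{\theta(j,i,\lambda_i(w))}(z_i),\ \ q,\ \ \ell\Big),$$
with equal grades for equal keys. All other pairs have grade $0$. The relevant pairs, their types and their positions do not depend on the random draw.

Within a row, the second key is fixed and the third is a function of $j$. Within a column, $w_1$ determines $w$, and for fixed $w$ only $z_\ell$ varies. Therefore:

- **(Rows)** An image orders its relevant captions lexicographically by $(j,q,\ell)$.
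- **(Columns)** A caption orders its relevant images lexicographically by $(w_1,\ \pi_{\theta(j,\ell,\lambda)}(z_\ell),\ z_\ell)$.

### D.3 Each task is solved in dimension eight

Choose reals $\gamma_1,\dots,\gamma_T$ such that $1,\gamma_1,\dots,\gamma_T$ are linearly independent over $\mathbb Q$. For an image put
$$P=w+\sum_i\gamma_iz_i\,(1,i)\in\mathbb R^2,\qquad \xi'=\sum_i\gamma_iz_i',\qquad\xi''=\sum_i\gamma_iz_i''.$$
For a caption put $e_y=\lambda+\sum_{i\ne\ell}\gamma_i(i-\ell)\bar z_i$. Since
$$P_2-\ell P_1=\lambda_\ell(w)+\sum_{i\ne\ell}\gamma_i(i-\ell)z_i,$$
the pair is relevant exactly when $P_2-\ell P_1=e_y$.

For large $M_0$, the row orders on relevant pairs are realized by $M_0^2j+M_0q+\ell$. The column orders are realized by $M_0^2w_1+M_0\pi_{\theta(j,\ell,\lambda)}(z_\ell)+z_\ell$. For a fixed caption, both expressions are affine in $(w_1,z_\ell',z_\ell'')$.

We have $w_1=P_1-s\xi'-\xi''$. On the images relevant to a fixed caption, $z_\ell'$ is an affine function of $\xi'$ and $z_\ell''$ is an affine function of $\xi''$. So on relevant pairs each expression equals an affine function of $(P_1,\xi',\xi'')$ whose coefficients depend only on the caption.

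Subtract $M(P_2-\ell P_1-e_y)^2$ from this function. For large $M$, all irrelevant pairs fall below all relevant pairs, and the task is solved. Every column of the resulting score lies in the span of
$$1,\ P_1,\ P_2,\ P_1^2,\ P_1P_2,\ P_2^2,\ \xi',\ \xi''.$$
Thus $d_{\rm ann},d_{\rm sea}\le8$ for every draw.

### D.4 Double hits in one patch

Let $S$ be any score. The *patch* $(w,j)$ consists of the relevant pairs with these values of $w$ and $j$. There are $W^3$ patches. For each type, a patch contains $K$ pairs, spread over $K/k$ captions with $k$ pairs each. Hence $|\mathcal E|=TKW^3$.

A *cell* of a patch consists of its pairs with a given image and a given position. A patch has $k^T\cdot2kL$ cells. A cell has at most $L$ pairs of each type, because $\beta$ then determines $\alpha$. Call a double hit *leading* if no double hit in its cell has a larger type. A patch has at most $2K$ leading double hits.

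Fix types $\ell<\ell'$ and a patch. An *$(\ell,\ell')$-hit* is a double hit of type $\ell$ whose cell contains a double hit of type $\ell'$. We now bound the number of these.

For an image $x$ of the patch, let $\tau_x(q)$ be the largest score among its type $\ell'$ pairs in the patch with position at most $q$. Take $\tau_x(q)=-\infty$ if there are none. The possibly empty real intervals
$$I_x(q)=\big(\tau_x(q-1),\ \tau_x(q)\big],\qquad q\in[2kL],$$
are pairwise disjoint. An $(\ell,\ell')$-hit $(x,y)$ at position $q$ satisfies
$$S(x,y)\in I_x(q).\tag{4}$$
Indeed, it is an annotation hit, so by (Rows) it scores above all pairs of $x$ in the patch with smaller position. The double hit of type $\ell'$ in its cell is more relevant, and so scores above it.

A type $\ell$ caption $y$ of the patch has images $x^a$ there, indexed by $a=z_\ell\in\Lambda$. Put $J_a=I_{x^a}(\alpha+\beta a)$. Call $y$ *separated* if these $k$ intervals are pairwise disjoint.

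To count the captions that are not separated, fix $\bar z$ and $a\ne b$. There are at most $4kL$ pairs $(q,q')$ with $I_{x^a}(q)\cap I_{x^b}(q')\ne\emptyset$. This is because such an intersection contains the right endpoint of one of the two intervals, and that endpoint lies in at most one interval of the other family. The map $(\alpha,\beta)\mapsto(\alpha+\beta a,\alpha+\beta b)$ is injective on a set of size $kL^2$. So the fraction of type $\ell$ captions of the patch that are not separated is at most
$$\binom k2\frac{4kL}{kL^2}\le\frac2m .$$

If $y$ is not separated, put $g_y(\theta)=k$. Otherwise let $g_y(\theta)$ be the largest size of a set $G\subseteq\{a:J_a\neq\emptyset\}$ on which $\pi_\theta(a)>\pi_\theta(b)$ implies that $J_a$ lies to the right of $J_b$. For a separated caption, Lemma 1 gives $\frac1m\sum_\theta g_y(\theta)\le2k/m$. Summing over the type $\ell$ captions of the patch, define $\Phi_{w,j}(\theta)=K^{-1}\sum_yg_y(\theta)$. Then
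$$0\le\Phi_{w,j}\le1,\qquad\frac1m\sum_{\theta=1}^m\Phi_{w,j}(\theta)\le\frac4m .\tag{5}$$
The function $\Phi_{w,j}$ is determined by the order, including ties, of the $K$ scores of type $\ell'$ in the patch.

The $(\ell,\ell')$-hits on a separated caption are search hits. By (Columns) and (4), their indices form an admissible set $G$ for $\theta=\theta(j,\ell,\lambda_\ell(w))$. Therefore
$$\#\{(\ell,\ell')\text{-hits in patch }(w,j)\}\le K\,\Phi_{w,j}\big(\theta(j,\ell,\lambda_\ell(w))\big).\tag{6}$$

### D.5 A low dimensional score cannot adapt to the draw

We use Warren's bound in the form of [19, Corollary 2.1]: if $p\ge\nu$, then $p$ polynomials of degree at most $h$ in $\nu$ real variables take at most $(8ehp/\nu)^\nu$ sign vectors in $\{-,0,+\}^p$.

Assume $D\log h\le c_1W$, with $c_1$ small. In particular $D\le W$. Fix $\ell<\ell'$ and a value $\lambda'$ of $\lambda_{\ell'}$, and consider the patches $(w,j)$ with $\lambda_{\ell'}(w)=\lambda'$. There are at most $W^2$ of them, and they have two properties.

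First, their variables $\theta(j,\ell,\lambda_\ell(w))$ are independent, since $\lambda_\ell$ and $\lambda_{\ell'}$ together determine $w$.

Second, their type $\ell'$ pairs involve at most $k^TW$ images and $k^TL^2W$ captions. For a shared $\sigma$-score, the scores of these pairs thus depend on at most $\nu=C_1DW$ real variables, including $\omega$. Their orders within the patches are determined by the signs of at most $p=hK^2W^2$ polynomials of degree at most $h$. For small $c_1$ we have $p\ge\nu$. So, as $S$ ranges over all shared $\sigma$-scores, the number of possible collections $(\Phi_{w,j})$ on these patches is at most
$$\exp\!\Big(C_1DW\log\frac{C_2h^2W}{D}\Big).$$

Put $\eta=1/(mT)$ and $t=D/W\le c_1/\log2$. The exponent above is at most $C_1W^2\big(2c_1+t\log(C_2/t)\big)$, which is at most $\eta^2W^2$ for small $c_1$. The set of possible collections does not depend on the draw.

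For one fixed collection, (5) and Hoeffding's inequality show that
$$\sum_{(w,j):\ \lambda_{\ell'}(w)=\lambda'}\Big(\Phi_{w,j}\big(\theta(j,\ell,\lambda_\ell(w))\big)-\frac4m\Big)\le\eta W^2\tag{7}$$
fails with probability at most $e^{-2\eta^2W^2}$. Take a union bound over all collections and over the at most $2T^3W$ choices of $(\ell,\ell',\lambda')$. The total failure probability is at most $2T^3We^{-\eta^2W^2}$. This is less than $1$ for small $c_1$, because $W\ge(\log2)/c_1$.

Fix a draw for which (7) always holds, and let $S$ be any shared $\sigma$-score. Summing (7) over the at most $2TW$ values of $\lambda'$ and using (6), the number of $(\ell,\ell')$-hits is at most
$$K\Big(\frac{4W^3}m+2T\eta W^3\Big)=\frac{6KW^3}m .$$
Every double hit is leading or is an $(\ell,\ell')$-hit for some $\ell<\ell'$. Since $m=T^2$, the number of double hits at $1$ is at most
$$2KW^3+\binom T2\frac{6KW^3}m\le5KW^3=\frac5T\,|\mathcal E| .\tag{8}$$

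### D.6 Recall at $r$

Take $W=\lfloor\Delta/(4rC)\rfloor$. If $c_\epsilon$ is small enough, the hypothesis $rD\log h\le c_\epsilon\Delta$ gives $W\ge\Delta/(8rC)$ and $D\log h\le c_1W$. Take the instance fixed in D.5, and replace every image and every caption by $4r$ copies.

Every query now has at most $4rCW\le\Delta$ relevant items, and each side has at most $4rCW^2\le\Delta^2$ items. Giving all copies of an item the same vector shows that the one-task dimensions remain at most $8$. This proves parts 1 and 2.

Let $S$ be a shared $\sigma$-score on the enlarged instance, and let $\rho$ be the fraction of relevant pairs that are double hits at $r$. Select one copy of every original item, independently and uniformly. The restriction of $S$ to the selected copies is a shared $\sigma$-score on the original instance.

Fix an original relevant pair, and condition on its selected copies forming a double hit at $r$. At most $2(r-1)$ less relevant items score at least as high as this pair in its row or column. Each is a copy of a different original item from the two in the pair, so each is selected with probability $1/(4r)$. With probability at least $1/2$ none is selected, and the pair is then a double hit at $1$ for the restricted score.

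The expected fraction of double hits at $1$ for the restricted score is therefore at least $\rho/2$. By (8), $\rho\le10/T\le\epsilon$. Inclusion–exclusion gives
$${\rm rec}^{\rm ann}_r(S)+{\rm rec}^{\rm sea}_r(S)\le1+\rho\le1+\epsilon .\qquad∎$$
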